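# Transformer Choice Nets of Polylogarithmic Size: Mixed Logit Baskets and the Cost of Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed logit is the standard model of a heterogeneous customer population. Its choice probabilities have no closed form, and when customers buy several items the number of possible baskets is combinatorial. The Transformer Choice Net (TCNet) of Wang, Li and Talluri represents every such model, but the known construction is exponential in the number $n$ of items. We show that width and depth polynomial in $\log n$ and in the dimension and scale of the features are enough.

For single choices and an arbitrary taste distribution, two attention stages with $O(\log n)$ heads are accurate on all assortments. With comparable weights, one attention stage, Deep Sets of any depth and latent-class logit all need width nearly linear in the assortment size. For baskets and Gaussian-mixture tastes, an additional polynomial factor in the basket size gives near-optimal cross-entropy on every assortment, provided baskets are listed by preference or sorted by item index. These networks use one short embedding vector per item. For Gaussian-mixture tastes they need none if accuracy is required only on average over assortments.

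Listing baskets in random order, as the original training scheme does, can destroy this efficiency. Under the planted clique hypothesis, there are Gaussian mixed logit models on which every polynomial-size predictor then loses $n^{1-\delta}$ nats per basket.

## 1 Introduction

A retailer who wants to forecast sales has to account for differences among its customers. The usual device is a random vector of tastes, which makes every choice probability a high-dimensional integral. The difficulty grows when customers buy baskets, because each purchase reveals something about the tastes and changes the forecast for the next one.

Wang et al. (2023) proposed the TCNet to handle single, sequential and multiple choices with one network. Their case for it has three parts. The network need not grow with the catalog. Attention captures interactions that pooling architectures miss. Baskets can be learned by listing their items in random order and predicting one item at a time. The evidence for all three is empirical. Their representation theorem devotes separate neurons to every item, candidate set and assortment, so it does not say whether a network of realistic size can overcome the combinatorial explosion.

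In this paper we examine the three claims for mixed logit populations. We prove precise forms of the first two. The third fails under a standard complexity assumption, but becomes true if the baskets are sorted.

The positive results share one idea: *each offered item carries a few simulated customers*. These customers attend to the items and make their choices. The items then attend to the customers and count who chose them. A larger assortment needs more simulated customers, and it brings them along, so the network does not have to grow.

Our contributions are as follows:

- We show that two attention stages with $O(\log n)$ heads approximate the single choices of any mixed logit model on all assortments (Theorem 1). One-stage attention and pooling architectures must be exponentially larger, even for Gaussian tastes (Theorem 2).
- We show that any procedure that *simulates* one customer by attention queries yields a small TCNet that *outputs* the choice probabilities (Theorem 3). This gives our main result: TCNets of polylogarithmic size represent mixed logit baskets with Gaussian-mixture tastes (Theorem 4).
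- We show that, assuming planted clique is hard, random-order training can require superpolynomial size on models for which sorted training requires only polynomial size (Theorem 5).

## 2 Literature Review

**Single-choice models.** Mixed logit approximates every random utility model (McFadden and Train, 2000). Replacing the population by a finite sample is the basis of simulation-based estimation and of RUMnet (Aouad and Désir, 2022). Chierichetti et al. (2021) show that $O(n/\varepsilon^2)$ sampled rankings are accurate on all assortments. Our Lemma 1 uses the same kind of union bound, which goes back to Adleman (1978). The new point is to attach the sample to the items, so that its size follows the assortment.

Neural choice models based on pooling (Zaheer et al., 2017) include SDANet (Rosenfeld et al., 2020), FATENet (Pfannschmidt et al., 2022) and DeepHalo (Zhang et al., 2025). Ko and Li (2023) and An et al. (2025) study a single attention layer. Huch and Keane (2026) prove a universal approximation theorem for neural emulators of choice probabilities. Xiao and Jia (2026) prove a depth–norm separation on three items, and universality for circuits with exponentially many logit units. We know of no earlier network for mixed logit whose size is polynomial in the dimension and scale of the features and sublinear in the assortment size.

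**Sequential and multi-choice models.** Our customers buy the items that beat the no-purchase option, as in the models of Manchanda et al. (1999) and Bai et al. (2024). Random orderings of baskets are used for training by Ruiz et al. (2020) and Wang et al. (2023). Vinyals et al. (2016) observed that the order in which a set is generated matters in practice.

The closest work to Theorem 5 is Kim et al. (2025). They show that random-order masked training creates hard subproblems for distributions built from planted constraints. Their mechanism does not apply here: in a Gaussian mixed logit model, any pattern of known purchases and non-purchases leaves a log-concave posterior. Our difficulty arises because a shuffled basket reveals purchases only.

**Transformer architecture.** Sanford et al. (2024a) relate transformers to parallel algorithms, and random node features are known to strengthen graph networks (Abboud et al., 2021). Width lower bounds for pooling appear in Wagstaff et al. (2019) and Zweig and Bruna (2022). Theorem 2 follows the communication method of Sanford et al. (2023, 2024b). What it adds is a hard instance inside Gaussian mixed logit, at constant average error.

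## 3 Problem Setup

### 3.1 Preliminaries on Choice Models

The items are $\mathcal N=\{0,1,\dots,n\}$ with $n\ge2$. Item $0$ is the no-purchase option and also serves as the stopping item. A *state* is a pair $(C,S)$ with $0\in C\subseteq S\subseteq\mathcal N$. Here $S$ is the assortment, $C$ is the set of candidates, and $A=S\setminus C$ is the set already bought. A *sequential choice model* assigns a distribution on $C$ to each state.

In a *mixed logit model*, item $j$ has features $(a_j,x_j)\in\mathbb R\times\mathbb R^d$, with $(a_0,x_0)=0$. A customer draws tastes $\theta\sim\mu$ and independent standard Gumbel variables $G_j$. Her utilities are
$$U_j=v_j(\theta)+G_j,\qquad v_j(\theta)=a_j+x_j^\top\theta .$$
Write $Z_X(\theta)=\sum_{j\in X}e^{v_j(\theta)}$. We use two standard facts. Given $\theta$, the best item of $X$ is $i$ with the logit probability $e^{v_i}/Z_X$. Also, $Z_X\exp(-\max_XU_j)$ is a standard exponential variable independent of the best item.

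The *single choice* is the best item of $S$, with distribution $\mathbb P(\cdot|S)$. The *basket* is $B=\{j\in S:U_j>U_0\}$.

The *scale* $R\ge2$ bounds $|a_j|$, $\|x_j\|$ and $\mathbb E\|\theta\|$. Tastes are *Gaussian* if $\mu=N(0,I_d)$. They are a *mixture of $J$ Gaussians* if $\mu$ mixes the laws of $m_c+L_cz$ for $c\le J$, where $z\sim N(0,I_d)$ and $\|m_c\|,\|L_c\|\le R$.

### 3.2 Learning Task

To train a sequential model, one lists each basket and appends item $0$. We consider three orders:

- *preference order*, by decreasing utility, which is the sequential choice task;
- *sorted order*, by increasing item index;
- *shuffled order*, uniformly at random, which is the reduction of Wang et al. (2023).

The last two need only unordered baskets.

Fix an order. Let $\mathbb P(i|C,S)$ be the probability that the next entry is $i$, given that the list passes through $(C,S)$. Let $(C_t,S)$ be the states that the list visits. The *excess loss* of a sequential model $f$ is
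$$\Delta_S(f)=\mathbb E\sum_t \mathrm{KL}\big(\mathbb P(\cdot|C_t,S)\,\|\,f(C_t,S)\big).$$
This is the expected cross-entropy per basket minus its minimum over all sequential models.

By induction on $|A|$, the Markov chain with transitions $\mathbb P(\cdot|C,S)$ visits each state with the same probability as the list does. Hence $\Delta_S(f)$ is the KL divergence between this chain and the chain driven by $f$. In particular, it bounds the KL divergence between the true and the generated basket distributions. In shuffled order the list is itself this Markov chain.

## 4 Transformer Choice Net

### 4.1 Architecture and Size

The input of item $j$ is $e_j=(\mathbb 1\{j=0\},\mathrm{bin}(j),a_j,x_j)$, where $\mathrm{bin}(j)$ lists the binary digits of $j$. The network may also have a *table* with one trainable row per item, which is the embedding of a one-hot code.

After an item-wise embedding, the *assortment encoder* applies self-attention and feed-forward sub-layers to $S$. The *candidates encoder* does the same to $C$, and also has cross-attention to the encoded assortment. An item-wise *decoder* outputs utilities $u_i$, and $f(C,S)$ is their softmax over $C$.

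Attention is multi-head softmax attention. Feed-forward sub-layers and the decoder have one hidden ReLU layer. Encoder sub-layers have residual connections, so zero weights switch them off. As in the proof of Wang et al. (2023), there is no layer normalization. By giving every intermediate value its own coordinate, consecutive layers can run any ReLU or Boolean circuit on each item.

The number of *attention stages* is the largest number of active attention sub-layers on a path from input to output. A TCNet has *size* at most $s$ if it has at most $s$ weights outside the table, the table rows have length at most $s$, and all weights and table entries lie in $[-2^s,2^s]$.

In such a network, activations and their sensitivities to rounding errors are at most $2^{\mathrm{poly}(s,\log R)}$. Its outputs can therefore be computed to within $n^{-4}$ using numbers of $\mathrm{poly}(s,\log(nR))$ bits.

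### 4.2 Benchmark Architectures

Both classes below have a *width* $w$ and a *range* $p\ge1$. They output the softmax of utilities $u_i=F_i(z_i)$ with $z_i\in\mathbb R^w$. Each $F_i$ is an arbitrary item-specific function that is $2^p$-Lipschitz in the maximum norm.

**Pooling models.** Here $z_i=z(S)\in[-2^p,2^p]^w$ is common to all items and is an arbitrary function of $S$. This covers SDANet, FATENet and DeepHalo at any depth, with $w$ the total number of pooled coordinates. It also covers latent-class logit and RUMnet with $w$ classes, where $z$ lists the values $\ln Z_S$ of the classes.

**One-stage models.** Here $z_i$ concatenates the outputs of softmax attention heads from $i$ to $S$. Scores and values are arbitrary functions of the pair of items, bounded by $2^p$. This covers TCNets with one attention stage.

## 5 Expressiveness of Small TCNets

All proofs are in the appendices. We write TV for total variation distance.

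### 5.1 Single Choice

**Theorem 1.** *For every mixed logit model and $\varepsilon\in(0,1)$, there is a TCNet with one layer in each encoder, two attention stages, $O(\varepsilon^{-2}\log n)$ heads and size $\mathrm{poly}(d,R,\log n,1/\varepsilon)$ such that*
$$\mathrm{TV}\big(f(S,S),\mathbb P(\cdot|S)\big)\le\varepsilon\quad\text{for every assortment }S.$$
*For Gaussian tastes and any given distribution of $S$, a TCNet with two attention stages, the same size bound and no table has expected error at most $\varepsilon$.*

The number of heads does not depend on $d$, $R$ or $\mu$. Taking $d=n$ shows that $O(\varepsilon^{-2}\log n)$ heads suffice for every random utility model. The construction uses the self-attention of the assortment encoder followed by the cross-attention. The next result shows that two stages are needed.

**Theorem 2.** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. For every large $m$, there is a Gaussian mixed logit model with $d,R,\log n\le\mathrm{polylog}(m)$, and a distribution over assortments of at most $2m+2$ items, on which every pooling or one-stage model with expected TV error at most $\varepsilon_0$ satisfies*
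$$w\,(p+\log m)\ge c_0m .$$

On this instance Theorem 1 gives a TCNet with $\mathrm{polylog}(m)$ parameters in total. So attention has an exponential advantage over pooling even when every customer is rational and there are no behavioral context effects.

### 5.2 Sequential and Multiple Choices

A fixed sample of tastes does not work for baskets, since after a few purchases none of the sampled customers may resemble the real one. The simulated customers must be drawn afresh from the posterior. We first prove a general principle.

A *simulator* is a Boolean circuit that reads uniform random bits and outputs an item index. It sees the state only through oracle gates. Each such gate is labeled $X=C$ or $X=S$, receives a vector $q$ in binary, and returns
$$\sum_{j\in X}e^{q^\top e_j}e_j\Big/\sum_{j\in X}e^{q^\top e_j}$$
rounded up or down to a prescribed number of binary digits. The size of a simulator is its number of wires. It has *error* $\eta$ at a state if, however the gates round, its output is within TV distance $\eta$ of $\mathbb P(\cdot|C,S)$.

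**Theorem 3.** *Suppose a sequential choice model has a simulator of size $s$ with error $\eta\le0.1$ at all states with $|A|\le k$. Then a TCNet of size $\mathrm{poly}(s,d,k,\log(nR),1/\eta)$ has TV error $O(\eta)$ at all these states. At every state it gives each candidate probability at least $\eta/(5n)$. If the error bound is required only on average under a given distribution on these states, no table is needed.*

Applying this to a Langevin sampler for the posterior gives our main result.

**Theorem 4.** *Consider a mixed logit model whose tastes are a mixture of $J$ Gaussians, with $\mathbb E|B|^2\le k^2$ on the full assortment, where $k\ge1$. For preference order, and likewise for sorted order, there is for each $\varepsilon\in(0,1)$ a TCNet of size*
$$\mathrm{poly}(d,R,J,k,\log n,1/\varepsilon)$$
*with $\Delta_S(f)\le\varepsilon$ for every assortment $S$. In particular, its basket distribution is within KL divergence $\varepsilon$ of the truth on every assortment. For any given distribution of $S$, a TCNet of this size with no table has $\mathbb E\,\Delta_S(f)\le\varepsilon$.*

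The size is polynomial in $k\log n$, roughly the number of bits needed to write down one basket.

### 5.3 The Random-Order Reduction

We use the planted clique problem (Jerrum, 1992; Kučera, 1995) in its non-uniform form.

**Planted clique hypothesis.** There is $\gamma\in(0,1/2)$ such that every polynomial-size family of randomized circuits has, for all large $m$, advantage at most $1/4$ in distinguishing $G(m,1/2)$ from $G(m,1/2)$ with a clique planted on $\lceil m^\gamma\rceil$ random vertices.

A *polynomial-size predictor* is a sequential model whose probabilities are computed to within $n^{-4}$ by a Boolean circuit of size $\mathrm{poly}(n)$. By §4.1 this includes TCNets of polynomial size, with or without a table.

**Theorem 5.** *Assume the planted clique hypothesis and fix $\delta>0$. There is a sequence of Gaussian mixed logit models, with $n\to\infty$, $d\le n$ and $|a_j|,\|x_j\|=O(\log n)$, on which every family of polynomial-size predictors has, in shuffled order,*
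$$\Delta_{\mathcal N}(f)\ge n^{1-\delta}$$
*for all large members of the sequence.*

The exponent is nearly the largest possible, because the predictor that treats all baskets as equally likely has excess loss at most $n\ln2$. On the same models, Theorem 4 with $k=n$ gives polynomial size and excess loss $\varepsilon$ in sorted order. The obstruction therefore comes from shuffling, and sorting the same unordered data removes it.

### 5.4 Remarks

**Some assumption on tastes is necessary for baskets.** Fix $k$. Take unit vectors $\xi_1,\dots,\xi_n$ in dimension $O(k^2\log n)$ with inner products at most $1/(4k)$ in absolute value, and let $v_j=12\ln n\,(\xi_j^\top\theta-1/2)$. For any $k$-set $T$, the tastes $\theta=\sum_{j\in T}\xi_j$ produce the basket $T$ with probability at least $1-n^{-2}$.

So arbitrary tastes approximate all distributions on $k$-sets. Among these, $2^{\Omega(\binom nk)}$ are at pairwise distance at least $1/4$. A TCNet of size $s$ is described, to small error, by $n\cdot\mathrm{poly}(s,\log n)$ bits. For $k\ge2$ it thus needs size $n^{\Omega(k)}$. The same count with $k=1$ shows that the first part of Theorem 1 needs its table.

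**What is not claimed.** The upper bounds show that small networks exist. They do not show that gradient descent finds them, and attention still takes time quadratic in the assortment size. Theorem 5 concerns the training loss and uses large baskets. It does not assert that a network with high loss must generate wrong baskets.

## 6 Conclusion and Future Directions

For mixed logit populations, the TCNet overcomes the combinatorial explosion in a precise sense. Heterogeneity is handled by two attention stages, where the competing architectures need to be exponentially larger. With Gaussian-mixture tastes, baskets cost only a polynomial factor in their size. The random-order reduction can forfeit this efficiency, while sorting preserves it. Two questions remain.

**Removing the table.** For Gaussian tastes we remove the table only on average over assortments. Removing it on all assortments at once would require derandomizing the simulated customers.

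**Attention depth.** Theorem 4 uses attention stages for every Langevin step. We do not know whether a constant number of stages suffices for baskets at the same size.

## Appendix A: Two Lemmas

Let $\eta\le0.1$. At a given state, call the items of $C\setminus\{0\}$ *hosts* and let $m$ be their number. If $m=0$ there is nothing to predict, so assume $m\ge1$.

A *vote rule* assigns to each random seed $\omega$ and each state a positive vector $g(\omega)\in\mathbb R^C$ with $\|g(\omega)\|_1\le2$. Give each item $j\ne0$ seeds $\omega_{j1},\dots,\omega_{jH}$ that do not depend on the state, and put
$$\bar g=\frac1{mH}\sum_{j\in C\setminus\{0\}}\sum_{h\le H}g(\omega_{jh}),\qquad H=\big\lceil 8(k+1)\eta^{-2}\ln(12(n+1))\big\rceil .$$

**Lemma 1.** *(a) There are seeds such that $\|\bar g-\mathbb Eg\|_1\le\eta$ at all states with $|A|\le k$.*

*(b) Suppose $\omega$ is a uniform string of $r$ bits. For any distribution on states, there are seeds for which $\|\bar g-\mathbb Eg\|_1$ is at most $\eta$ on average, and which are computed from $\mathrm{bin}(j)$ by a Boolean circuit of size $\mathrm{poly}(r,H,\log n)$.*

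*Proof.* (a) Draw the seeds independently. Fix a state with $m$ hosts and a sign vector $\chi\in\{\pm1\}^C$. The variables $\chi^\top g(\omega_{jh})$ are independent and lie in $[-2,2]$. By Hoeffding's inequality, $\chi^\top(\bar g-\mathbb Eg)>\eta$ has probability at most $e^{-\eta^2mH/8}$.

For a given $m$, the number of pairs of a state and a sign vector is at most $n^m(n+1)^k2^{m+1}\le(4(n+1))^{m(k+1)}$. The total failure probability is therefore at most $\sum_{m\ge1}3^{-m}<1$.

(b) Identify the pairs $(j,h)$ with distinct elements of a binary field that has at least $2^r$ elements. Let $\omega_{jh}$ be the first $r$ bits of $\alpha\cdot(j,h)+\beta$, for uniform field elements $\alpha,\beta$. The seeds are uniform and pairwise independent, so at every state
$$\mathbb E_{\alpha,\beta}\|\bar g-\mathbb Eg\|_1\le\sum_{i\in C}\sqrt{\frac{\mathbb Eg_i^2}{mH}}\le\sqrt{\frac{4(m+1)}{mH}}\le\eta .$$
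Average over states and fix the best $\alpha,\beta$. ∎

**Lemma 2.** *Suppose head $h$ of an attention sub-layer over $C$ has score $\ln g_i(\omega_{jh})$ from each candidate $i$ to each host $j$, and score $0$ from $i$ to item $0$. Then this sub-layer, one feed-forward sub-layer and the decoder, with $\mathrm{poly}(H,\log n,1/\eta)$ units, can produce an output $f$ such that, for every distribution $P$ on $C$,*
$$\mathrm{TV}(f,P)\le\|\bar g-P\|_1+O(\eta),\qquad \min_if_i\ge\eta/(5n).$$

*Proof.* Use the indicator coordinate to change the score of item $0$ to $\ln\eta$, and take $\mathbb 1\{j=0\}$ as the value. Head $h$ returns to item $i$ the number
$$\eta\Big/\Big(\eta+\sum_jg_i(\omega_{jh})\Big)\in[\eta/(3n),1].$$
The reciprocals of these $H$ numbers sum to $(mH/\eta)(\bar g_i+\eta/m)$.

Linear interpolation on a geometric grid of ratio $e^\eta$ computes a reciprocal within a factor $e^{\eta}$, and a logarithm within $\eta$. Each takes one hidden ReLU layer. Let the feed-forward sub-layer take the reciprocals, and let the decoder take the logarithm of their sum.

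Then $f=y/\|y\|_1$, where $y_i$ is within a factor $e^{2\eta}$ of $\bar g_i+\eta/m$. Thus $\|y-P\|_1\le\|\bar g-P\|_1+O(\eta)$. Also $\|f-y\|_1=|1-\|y\|_1|\le\|y-P\|_1$, which gives the first bound. Finally, $f_i\ge e^{-4\eta}(\eta/m)/2.2\ge\eta/(5n)$. ∎

## Appendix B: Proof for Theorem 1

Let $\eta$ be a small constant multiple of $\varepsilon$. Condition $\mu$ on $\|\theta\|\le R/\eta$, which changes it by at most $\eta$ in TV. Now $|v_j(\theta)|\le V:=R+R^2/\eta$.

We use Appendix A with $k=0$ and $C=S$. The seeds are taste vectors $\theta_{jh}$ stored in row $j$ of the table, and we set $\theta_{0h}=0$.

*Customers attend to items.* In head $h$ of the assortment encoder, item $j$ has query $(1,\theta_{jh})$. Item $i$ has key $(a_i,x_i)$ and value $\mathbb 1\{i=0\}$. The head returns $1/Z_S(\theta_{jh})$, which lies in $[e^{-V}/(n+1),1]$.

Let $\varphi$ interpolate $-\ln$ on this interval within $\eta$ and vanish on $[1,\infty)$. It needs $O((V+\log n)/\eta)$ ReLU units. The feed-forward sub-layer computes
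$$\ell_{jh}=\varphi\big(1/Z_S(\theta_{jh})+\mathbb 1\{j=0\}\big),$$
so $\ell_{0h}=0$.

*Items attend to customers.* Switch off the self-attention of the candidates encoder. In cross-attention head $h$, give $i$ the query $(a_i,x_i,1)$ and give $j$ the key $(\mathbb 1\{j\neq0\},\theta_{jh},-\ell_{jh})$. These scores are as in Lemma 2, for the vote rule
$$g_i(\theta)=\exp\big(v_i(\theta)-\varphi(1/Z_S(\theta))\big).$$
This is within a factor $e^\eta$ of the logit probability. Hence $\|g\|_1\le2$ and $\|\mathbb Eg-\mathbb P(\cdot|S)\|_1=O(\eta)$. Lemmas 1(a) and 2 prove the first claim.

For Gaussian tastes, a circuit of size $\mathrm{poly}(d,\log(R/\eta))$ maps uniform bits to a vector of norm at most $R/\eta$ that, under a suitable coupling, is within $\eta/R$ of $\theta$ with probability $1-O(\eta)$. Using this vector changes $\mathbb Eg$ by $O(\eta)$. By Lemma 1(b), the $\theta_{jh}$ can then be computed from $\mathrm{bin}(j)$ by feed-forward sub-layers, with no further attention. ∎

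## Appendix C: Proof for Theorem 2

*The model.* Let $c=1/200$ and $\varepsilon_0=c^2$. Write $\bar\Phi$ for the standard normal tail and define $\tau$ by $\bar\Phi(\tau)=c/m$, so that $\tau\sim\sqrt{2\ln m}$.

Random signs give unit vectors $\xi_1,\dots,\xi_m\in\{\pm D^{-1/2}\}^D$ with $|\xi_b^\top\xi_{b'}|\le\tau^{-4}$ for $b\ne b'$, where $D=O(\log^5m)$. The tastes are $(\theta_0,\theta)\sim N(0,I_{1+D})$.

Let $K_b$ be the event $\xi_b^\top\theta>\tau$. Conditioning on $\xi_b^\top\theta$ gives, for $b\neq b'$,
$$\mathbb P(K_b\cap K_{b'})\le\bar\Phi(2\tau)+\frac cm\bar\Phi(\tau-2\tau^{-3})=(1+o(1))\frac{c^2}{m^2}.$$
So $K_b$ occurs alone with probability at least $(1-2c)c/m$.

Let $Q=20D$ and $\Gamma=D^{-1/2}\{0,\dots,Q\}^D$. Besides item $0$, there are three kinds of items.

| Item | Index | Systematic utility |
|---|---|---|
| target | $\alpha\in D^{-1/2}\{-1,\dots,Q+1\}^D$ | $\Lambda_3\theta_0+\Lambda_1\alpha^\top\theta$ |
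| fallback | $s\in\Gamma$ | $\Lambda_3\theta_0+\Lambda_1(s^\top\theta+\tau)$ |
| niche | $b\in[m]$ | $\Lambda_3\theta_0+\Lambda_2(\xi_b^\top\theta-\tau)$ |

Draw $s\in\Gamma$ and $Y\subseteq[m]$ uniformly and independently. Offer item $0$, the fallback $s$, the targets $s+\xi_b$ for all $b\in[m]$, and the niche items $b\in Y$.

With probability $1-o(1)$ we have $\|\theta\|\le D$, $|\theta_0|\ge\tau^{-2}$, and $|\xi_b^\top\theta-\tau|\ge\tau^{-2}$ for all $b$. The last condition holds because the normal density near $\tau$ is $O(\tau/m)$.

Choose $\Lambda_1,\Lambda_2,\Lambda_3$ in turn, so that $\Lambda_l\tau^{-2}$ is $3\ln m$ plus a bound, on this event, for the absolute value of every utility term with an earlier coefficient. All three are $\mathrm{polylog}(m)$, as are $d$ and $\log n$.

On this event, if at most one $K_b$ occurs, one item leads all others by $3\ln m$ in systematic utility. It is therefore chosen with probability $1-o(1)$. The leader is:

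- item $0$, if $\theta_0<0$;
- the fallback, if $\theta_0>0$ and no $K_b$ occurs;
- niche $b$, if $\theta_0>0$, $K_b$ occurs and $b\in Y$;
- target $s+\xi_b$, if $\theta_0>0$, $K_b$ occurs and $b\notin Y$.

Let $P^*$ put mass $1/2$ on item $0$, mass $(1-c)/2$ on the fallback, and mass $c/(2m)$ on the leader for each $b$. Then $\mathrm{TV}(\mathbb P(\cdot|S),P^*)\le c^2+o(1)$.

*An accurate model reveals $Y$.* Suppose $f$ has expected error at most $\varepsilon_0$. Put $e=\mathrm{TV}(f,P^*)$, so that $\mathbb Ee\le3c^2$. Given the utilities to within $0.01$, guess $b\notin Y$ exactly when
$$u_{s+\xi_b}-u_0>\ln\frac c{2m}.$$
If $e\le0.1$, then $f_0\in[0.4,0.6]$, and each wrong guess contributes at least $c/(6m)$ to $\|f-P^*\|_1=2e$. So the fraction of wrong guesses is at most $12e/c$. This bound is trivial when $e>0.1$. For uniform $b$, the guess is thus wrong with probability at most $36c=0.18$.

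By Fano's inequality, a message about $Y$ that allows a uniformly chosen coordinate to be guessed with error at most $0.2$ has $\Omega(m)$ bits. It remains to find such a message with $O(w(p+\log m))$ bits.

*Pooling models.* Fix $s$ with conditional error at most $0.18$. The message is $z(S)$ rounded to precision $2^{-p}/100$.

*One-stage models.* Let $\alpha=s+\xi_b$. With probability at least $1-2D/(Q+1)\ge0.9$, all coordinates of $D^{1/2}\alpha$ lie in $\{1,\dots,Q-1\}$. Fix such an $\alpha$ with conditional error at most $0.2$. Given $\alpha$, the index $b$ is still uniform and independent of $Y$, and it determines $s=\alpha-\xi_b$.

For the two querying items $\alpha$ and $0$ and for each head, the message records two quantities about the niche items in $Y$: the logarithm $L$ of their total exponentiated score, and their softmax-averaged value $V$. A flag covers the case $Y=\emptyset$. The message depends only on $Y$.

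The corresponding quantities $L',V'$ for the remaining offered items are determined by $b$. The head's output is
$$\frac{e^LV+e^{L'}V'}{e^L+e^{L'}} .$$
Rounding $L$ and $V$ to precision $2^{-2p}/200$ changes this by at most $2^{-p}/100$, and so changes both utilities by at most $0.01$. Since $|L|\le2^p+\ln m$, the message has $O(w(p+\log m))$ bits. ∎

## Appendix D: Proof for Theorem 3

Switch off the assortment encoder and keep the raw inputs $e_j$ in the hidden states. Each host runs $H$ copies of the simulator in separate coordinates of the candidates encoder.

Boolean gates are computed by ReLU units. An oracle gate is a self-attention head if $X=C$ and a cross-attention head if $X=S$. Its query is linear in the bits of the copy, and its keys and values are the raw inputs. Hence the result of a copy depends only on its own seed and on the state.

We must convert an attention output $y$ to $r$ binary digits after the point. Let $\zeta<2^{-r}$ be a power of two. Add to $y$ a fresh uniform multiple of $\zeta$ in $[0,2^{-r})$, which we include in the seed. Rounding the sum down gives a valid oracle answer.

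To compute its digits, add an integer offset to obtain a positive number $t$. From the highest digit $l$ down to $l=-r$, set
$$\text{digit}=\min\{1,\max\{0,\,1+(t-2^l)/\zeta\}\},\qquad t\leftarrow t-2^l\cdot\text{digit}.$$
This ReLU circuit is exact unless the sum lies less than $\zeta$ below a multiple of $2^{-r}$. That has probability at most $2^r\zeta$. Choose $2^r\zeta\le\eta/s$. Then with probability at least $1-\eta$ a copy agrees with a valid run of the simulator. A copy that fails does not affect the others.

Clamp the output digits of each copy to obtain $o\in[0,1]^b$, where $b$ is the length of $\mathrm{bin}(j)$. Define
$$g_i=\exp\big(-\Lambda\|o-\mathrm{bin}(i)\|_1\big),\qquad\Lambda=\ln(2b/\eta).$$
At every state, even for a failed copy, convexity gives
$$\sum_ig_i\le\prod_{l\le b}\big(e^{-\Lambda o_l}+e^{-\Lambda(1-o_l)}\big)\le(1+e^{-\Lambda})^b\le1+\eta .$$
So $g$ is a vote rule. If $o=\mathrm{bin}(i)$ with $i\in C$, then $g$ is within $\eta$ in $\ell_1$ of the point mass at $i$. Therefore $\|\mathbb Eg-\mathbb P(\cdot|C,S)\|_1=O(\eta)$ whenever $|A|\le k$.

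Finally, $\ln g_i$ is the inner product of the query $-\Lambda(\mathbf 1-\mathrm{bin}(i),\mathrm{bin}(i))$ with the key $(o,\mathbf 1-o)$. Subtracting $\mathbb 1\{j=0\}$ from each key coordinate and applying a ReLU makes the key of item $0$ vanish. Lemmas 1 and 2 now give all the claims. The seeds are stored in the table in case (a) of Lemma 1, and computed from $\mathrm{bin}(j)$ in case (b). ∎

## Appendix E: Proof for Theorem 4

For any integer $K\ge1$ and any $\eta$, we construct a simulator with error $\eta$ at all states with $|A|\le K$. In this proof, "polynomial" means polynomial in $d,R,J,K,\log n$ and $1/\eta$.

*Step 1: what the oracle provides.* Let $I$ be the set of nonzero indices with a given binary prefix. The number of digits in which $j$ disagrees with the prefix is affine in $\mathrm{bin}(j)$. So one query can give item $0$ the score $0$, and give each $j\ne0$ the score $v_j(\theta)$ minus a large multiple of this number.

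The first coordinate of the answer is the reciprocal of the normalizer. Hence, for $X\in\{C,S\}$ and $\theta$ of polynomial norm, we obtain
$$\sum_{j\in X\cap I}e^{v_j(\theta)}\,(1,a_j,x_j)$$
to any polynomial number of digits. Omitting $v_j$ from the scores gives the count $|X\cap I|$. Any interval of indices is a disjoint union of $O(\log n)$ such sets $I$.

By comparing the counts for $S$ and $C$ in a binary search, the simulator lists $A$ with $O(K\log n)$ queries. It reads the features of these items from singleton intervals.

*Step 2: the posterior.* Let $F(\theta)$ be the probability, given $\theta$, that the list passes through $(C,S)$.

In preference order put $D=C$. The event in question is $\min_AU>\max_DU$. In sorted order put $D=\{0\}\cup\{j\in C:j<\max A\}$, with $\max\emptyset=0$. The event is then that $\min_AU>\max_DU$ and item $0$ is the best item of $D$.

With $r_j=e^{v_j}/Z_D$ and $y=Z_D\exp(-\max_DU)$, the facts in §3.1 give
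$$\mathbb P\big(\min_AU>\max_DU\,\big|\,\theta\big)=\int_0^\infty e^{-y}\prod_{j\in A}(1-e^{-r_jy})\,dy. \tag{1}$$
So $F$ equals (1) in preference order, and (1) divided by $Z_D$ in sorted order.

In both cases the event is a convex set in $(\theta,G)$, and the Gumbel density is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave.

Moreover $F=\sum_\sigma e^{-h_\sigma}$, where $\sigma$ ranges over the orders of $A$ and $e^{-h_\sigma}$ is a product of at most $K+1$ logit probabilities. The Hessian of $h_\sigma$ is a sum of at most $K+1$ covariance matrices of features. Averaging with weights proportional to $e^{-h_\sigma}$, we get
$$0\preceq\nabla^2(-\ln F)=\mathbb E_\sigma\nabla^2h_\sigma-\mathrm{Cov}_\sigma(\nabla h_\sigma)\preceq(K+1)R^2I. \tag{2}$$
Keeping a single order gives
$$0\le-\ln F(\theta)\le(K+1)\big(\ln(n+1)+2R+2R\|\theta\|\big). \tag{3}$$

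*Step 3: evaluating $F$.* Substitute $y=e^\tau$ in (1). The new integrand has logarithmic derivative
$$1-e^\tau+\sum_{j\in A}\psi(r_je^\tau),\qquad \psi(x)=\frac x{e^x-1}\in[0,1].$$
This exceeds $1/2$ for $\tau\le-1$ and is at most $-1$ for $e^\tau\ge K+2$. So for any tolerance $\eta'$, all but an $\eta'$ fraction of the integral lies in $|\tau|=O(\log(K/\eta'))$. In that window the logarithmic derivative is bounded by $\mathrm{poly}(K/\eta')$. A Riemann sum with $\mathrm{poly}(K/\eta')$ nodes therefore has relative error $O(\eta')$.

The gradient in $\theta$ of the logarithm of (1) is
$$\sum_{j\in A}\mathbb E[\psi(r_je^\tau)]\,(x_j-\nabla\ln Z_D),$$
where the expectation is under the normalized integrand. As $\tau\mapsto\psi(e^\tau)$ is Lipschitz, the same nodes approximate it. Step 1 supplies $Z_D$ and $\nabla Z_D$. Thus $\ln F$ and $\nabla\ln F$ can be computed to any inverse-polynomial accuracy at polynomial cost.

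*Step 4: sampling the posterior.* Let $\phi$ be the standard Gaussian density. For a component $c$ and $\beta\in[0,1]$, put
$$F_c(z)=F(m_c+L_cz),\qquad \pi_{c,\beta}\propto\phi F_c^\beta .$$
By (2), the potential $W=-\ln\pi_{c,\beta}$ satisfies $I\preceq\nabla^2W\preceq LI$ with $L=1+(K+1)R^4$. By (3), $K_0=\max_c\mathbb E_\phi[-\ln F_c]$ is polynomial. We have $\mathrm{KL}(\phi\|\pi_{c,\beta})\le K_0$, and Jensen's inequality gives $\pi_{c,\beta}\le e^{K_0}\phi$.

We use Theorem 1 of Vempala and Wibisono (2019), in the case of a potential with $I\preceq\nabla^2W\preceq LI$. It states that for $h\le1/(4L^2)$, the iteration
$$z\leftarrow z-h\nabla W(z)+\sqrt{2h}\,N(0,I_d),$$
started from $\phi$, has after $T$ steps a law $\rho_T$ with
$$\mathrm{KL}(\rho_T\|\pi_{c,\beta})\le e^{-hT}\,\mathrm{KL}(\phi\|\pi_{c,\beta})+8hdL^2 .$$
By Pinsker's inequality, polynomially many steps give any inverse-polynomial TV error.

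The posterior weight of component $c$ is proportional to its prior weight times $\mathbb E_\phi F_c$. Differentiating $\ln\mathbb E_\phi F_c^\beta$ in $\beta$ gives
$$\ln\mathbb E_\phi F_c=\int_0^1\mathbb E_{\pi_{c,\beta}}[\ln F_c]\,d\beta .$$
By (3) and $\pi_{c,\beta}\le e^{K_0}\phi$, truncating $\ln F_c$ at a polynomial level changes this by at most $\eta'$. By Hoeffding's inequality, polynomially many draws of $(\beta,z)$ estimate all $J$ values within $O(\eta')$, except with probability $\eta'$. We draw $c$ from the estimated weights, draw $z$ from $\pi_{c,1}$, and set $\theta=m_c+L_cz$.

*Step 5: the next item.* In preference order, given $\theta$, the next item has the logit distribution on $C$. Sample it by binary search on the sums of Step 1.

In sorted order, first sample $y$ from the normalized integrand of (1), using the nodes of Step 3. Given $\theta$ and $y$, the candidates $j>\max A$ are bought independently with probabilities $1-e^{-r_jy}$. Draw a standard exponential variable $E$. By binary search, output the first such index at which the cumulative sum of the $r_j$ exceeds $E/y$. Output $0$ if there is none.

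*Step 6: rounding.* Couple the computed Langevin chain with the exact one by using the same noise and the same $\beta$, up to rounding and truncation. Except with negligible probability, both stay in a ball of polynomial radius. The map $z\mapsto z-h\nabla W(z)$ is $1$-Lipschitz, so errors only add over the steps. The final error $\zeta$ in $\theta$ can thus be made any inverse polynomial.

Both $F$ and the joint probability of the history and a given next item are sums of products of at most $K+2$ logit probabilities. So an error $\zeta$ changes $\ln F$, and the conditional law of the next item, by $O(KR\zeta)$.

Rounding $\ln y$ changes the law of $E/y$ in TV by at most a constant times the mesh. The binary searches have at most $n$ thresholds, each known to any polynomial number of digits. Choosing all tolerances polynomially small gives a simulator of polynomial size with error $\eta$.

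*Step 7: from states to baskets.* For distributions $P$ and $f$ on the same set,
$$\mathrm{KL}(P\|f)\le\sum_{P_i>f_i}\Big[(P_i-f_i)\ln\frac{P_i}{f_i}+f_i\ln\frac{P_i}{f_i}\Big]\le\mathrm{TV}(P,f)\Big(1+\ln\frac1{\min_if_i}\Big).$$
Apply Theorem 3 with $\eta=K^{-2}$. A list visits at most $K+1$ states with $|A|\le K$, and $(|B|-K)_+$ other states. Baskets only shrink when items are removed from the assortment, so $\mathbb E(|B|-K)_+\le k^2/K$ for every $S$. Therefore
$$\Delta_S(f)\le\Big(O(K\eta)+\frac{k^2}K\Big)\big(1+\ln(5nK^2)\big).$$
This is at most $\varepsilon$ for some $K=\mathrm{poly}(k,\log n,1/\varepsilon)$.

For the version with no table, apply Theorem 3 to the distribution on states with $|A|\le K$ that is proportional to the probability of visiting them. ∎

## Appendix F: Proof for Theorem 5

*The model.* Put $\eta=\gamma/30$, $\lambda=\sqrt{2\ln m}$ and $N=\binom m2$. A *block* has $m$ independent Gaussian tastes $\theta_a$ and one item for each pair $\{a,b\}\subseteq[m]$, with
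$$v_{ab}(\theta)=\frac{2\lambda}\eta\big((2-10\eta)\lambda-\theta_a-\theta_b\big).$$
The model consists of $M=m^\nu$ blocks with independent tastes, so $n=MN$ and $d=Mm$. Choose the constant integer $\nu\ge1$ so that $M\ge n^{1-\delta}$.

Suppose a polynomial-size predictor has excess loss at most $M$ for infinitely many $m$. Add $2n^{-4}$ to its computed probabilities and normalize. This gives a positive, exactly computable model $q$ with excess loss at most $M+1$. We use $q$ to detect a planted clique.

*Step 1: making the blocks independent.* Let $\sigma$ be the shuffled list, $P$ its law, and $P_g$ its law given $G_0=g$. The variables $U_1,\dots,U_n$ are independent of $G_0$, and together with $|B|$ they determine $B$. So the mutual information satisfies $I(G_0;\sigma)\le\ln(n+1)$, and
$$\mathbb E\,\mathrm{KL}(P_{G_0}\|q)=\mathrm{KL}(P\|q)+I(G_0;\sigma)\le M+1+\ln(n+1).$$
Since $\mathbb P(|G_0|\le3)>0.9$, we can fix $g$ with $|g|\le3$ and $\mathrm{KL}(P_g\|q)\le2M$. From now on we work under $P_g$, where the blocks are independent.

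*Step 2: the unbought items contain a clique.* The *missing graph* of a block has the unbought pairs as its edges. Put
$$V(x)=\{a:\theta_a\ge(1-x\eta)\lambda\}.$$
By Gaussian, Gumbel and binomial tail bounds, the following hold with probability $1-o(1)$:

- $\max_a\theta_a\le\lambda$;
- $|G_{ab}-g|\le2\lambda^2$ for all pairs;
- $|V(x)|=m^{2x\eta-x^2\eta^2+o(1)}$ for $x\in\{1/2,7,8\}$.

On this event a pair is missing if $\theta_a+\theta_b>(2-9\eta)\lambda$, and is bought if $\theta_a+\theta_b<(2-11\eta)\lambda$. Hence all missing pairs lie inside $V(11)$, and $V(4)$ is a clique of the missing graph.

Each vertex of $V(1/2)$ is adjacent to all other vertices of $V(8)$. A vertex outside $V(4)$ has neighbors only in $V(7)$. Put $r=\lceil10\ln m\rceil$. Since $|V(8)|-1>|V(7)|$ and $|V(1/2)|\ge r$, the $r$ vertices of highest degree lie in $V(4)$.

Let $\mathcal E$ be the event that the $r$ vertices of highest degree in the missing graph, with ties broken by index, form a clique. It can be checked in polynomial time, and it has probability $1-o(1)$.

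*Step 3: isolating one block.* The list $\sigma$ consists of independent block lists $\sigma^1,\dots,\sigma^M$ and an interleaving pattern $\pi$, which is uniform given their lengths.

Factor each step of $q$ into the choice of a block (or of stopping) and the choice of an item within that block. This gives $q(\sigma)=q_0\prod_{c=1}^Mq_c$, where $q_0$ collects the factors of the first kind and $q_c$ collects the within-block factors of block $c$.

For fixed block lists, $q_0$ sums to at most $1$ over patterns. So $\mathbb E\ln\big(P_g(\pi|\sigma^1,\dots,\sigma^M)/q_0\big)\ge0$, and
$$\sum_{c=1}^M\mathbb E\ln\frac{P_g(\sigma^c)}{q_c}\le2M .$$
Some term, say the first, is at most $2$.

Let $K$ be the length of $\sigma^1$ and put $Z=(\pi,\sigma^2,\dots,\sigma^M)$. Given $K$, the variable $Z$ is independent of $\sigma^1$ and can be sampled in polynomial time. Given $Z$, the factor $q_1$ is a distribution on lists of $K$ items of the first block, and it can be sampled one item at a time. The entropy of $K$ is at most $\ln(N+1)$, so
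$$\mathbb E\,\mathrm{KL}\big(P_g(\sigma^1|K)\,\|\,q_1(\cdot|Z)\big)\le2+\ln(N+1)\le3\ln m. \tag{4}$$

*Step 4: a test.* Let $t=\lfloor N/3\rfloor$. Given a list $\rho$ of $t$ distinct pairs and a length $K\ge t$, a *completion* draws $Z$ given $K$ and continues $\rho$ according to $q_1(\cdot|Z)$. The test runs $m^{13}$ completions for each $K\in\{t,\dots,N\}$, and accepts if any of them satisfies $\mathcal E$.

Suppose first that $\rho$ consists of the first $t$ entries of $\sigma^1$. By Step 2, these exist with probability $1-o(1)$. By (4), the chain rule and convexity of KL, the divergence between the true continuation and the completion, given $(\rho,K)$, has expectation at most $3\ln m$.

By Markov's inequality, with probability at least $1/2-o(1)$ this divergence is at most $6\ln m$ and also $P_g(\mathcal E|\rho,K)\ge1/2$. Any two laws satisfy $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\ln(1/Q(\mathcal E))-\ln2$. So a completion with the correct $K$ then satisfies $\mathcal E$ with probability at least $m^{-12}/4$. The test accepts with probability at least $1/2-o(1)$.

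Suppose instead that $\rho$ is a uniform list of $t$ distinct pairs. Acceptance requires $r$ vertices that span no pair of $\rho$. This has probability at most $m^r(1-t/N)^{\binom r2}=o(1)$.

*Step 5: the reduction.* Let $\kappa=\lceil m^\gamma\rceil$ and $p_0=\mathbb P(a\in V(11))\le m^{-1+22\eta}$. Given a graph on $[m]$, proceed as follows.

1. Mark each vertex independently with probability $mp_0/\kappa=o(1)$.
2. For each marked vertex, draw $\theta_a$ conditioned on $\theta_a\ge(1-11\eta)\lambda$. For each pair of marked vertices, draw $G_{ab}$, and call the pair *protected* if $v_{ab}+G_{ab}<g$.
3. Form a set $T$ containing the protected pairs that are non-edges of the graph. Add each unprotected pair to $T$ independently with probability $1/2$.
4. Reject if $|T|<t$. Otherwise run the test on a uniform list $\rho$ of $t$ distinct elements of $T$.

If the graph is $G(m,1/2)$, then $T$ is a uniform set of pairs. So $\rho$ is uniform and we accept with probability $o(1)$.

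Now suppose a clique is planted, and let $W$ be its set of marked vertices. The sizes of $W$ and $V(11)$ are binomial with the same mean $mp_0$ and with success probabilities $o(1)$. A binomial law with success probability $p$ is within TV distance $p$ of the Poisson law with the same mean (Barbour and Hall, 1984). Both sets are uniform given their sizes, so their laws differ by $o(1)$.

By Step 2, the protected pairs inside $W$ therefore have the law of the missing graph, up to TV distance $o(1)$. Condition on the clique and on all draws in the first two items above. The set $T$ contains none of the protected pairs inside $W$. It contains every other pair independently with probability $1/2$, because a protected pair that is not inside $W$ is not inside the clique.

Thus, up to $o(1)$, the set $T$ keeps each item of a true block basket independently with probability $1/2$. It follows that $|T|\ge t$ with probability $1-o(1)$, and that $\rho$ is within $o(1)$ of the law of the first $t$ entries of $\sigma^1$. We accept with probability at least $1/2-o(1)$.

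The Gaussian and Gumbel variables enter only through comparisons, so polynomial precision changes these probabilities by $o(1)$. We obtain polynomial-size circuits with advantage $1/2-o(1)$ for infinitely many $m$, which contradicts the hypothesis. ∎
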